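\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Two barriers, two technologies:\\ lower bounds for reductions of optimal switching in infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounted switching between two technologies is solved by one scalar backward equation with two barriers. We show that this reduction can be neither simplified nor extended, if it is to work for all adapted profits bounded by a constant $M$ larger than the discount rate times the largest switching cost. With two technologies, no finite succession of Snell envelopes or scalar one-barrier equations, with Lipschitz generators independent of $z$, yields an optimal strategy. With $m\geq3$ technologies, no finite succession of stable backward equations of dimension at most $m-2$ does so. In both cases $k$ equations leave an error that decays at best geometrically in $k$, an order attained by iterated optimal stopping.
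\end{abstract}

\noindent\textbf{Keywords:} Optimal switching, infinite horizon, reflected backward stochastic differential equations, Snell envelope, lower bounds.

\section{Introduction}

In a switching problem, a firm decides when to leave its current technology and which one to adopt, and it pays for every change. The value is a vector with one component for each technology, and each component acts as an obstacle for the others. One would like to replace this coupled system by simpler equations that can be solved one after another. We ask how far this is possible.

Hamad\`ene and Jeanblanc \cite{HJ} did it for two technologies. The difference of the two values solves a scalar backward stochastic differential equation (BSDE) with two reflecting barriers. This is the equation that Cvitani\'c and Karatzas \cite{CK} associated with Dynkin games.

Amami \cite{Am} took the reduction to the discounted infinite horizon, with bounded profits. That paper develops three tools in turn: BSDEs whose generator depends on $y$ but not on $z$, the one-barrier equations of El Karoui et al.\ \cite{EK}, and equations with two barriers. The optimal strategy comes from the third. This raises two questions. Would the first two tools suffice, if they could be used several times? Would the third, used several times, handle three technologies?

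Djehiche et al.\ \cite{DHP} and, in infinite horizon, El Asri \cite{EA} treat any number of technologies through an infinite sequence of Snell envelopes. Geometric convergence of such iterations goes back to Hanouzet and Joly \cite{HaJo}. Hu and Tang \cite{HT} use instead one multidimensional equation with oblique reflection.

There are positive results nearby. Guo and Tomecek \cite{GT} decompose singular control problems into families of two-regime problems. Kruk et al.\ \cite{KLRS} express deterministic reflection between two barriers explicitly in terms of reflection at one barrier.

The closest negative results that we know concern nested conditional expectations. Hoover and Keisler \cite{HK} classify processes by the depth of nesting needed to distinguish them. Bartl et al.\ \cite{BBP} construct processes that agree at depth one and have different optimal stopping values. We know of no earlier lower bound in which the permitted operations are themselves reflected equations.

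\medskip
Our main contribution is a negative and quantitative answer to both questions. We fix a discount rate $\beta$, positive costs $c_{il}$ and a number $M>\beta\max c_{il}$. We consider methods that apply to all profits with values in $(0,M]$ in a Brownian filtration. A method solves $k$ equations in succession, and the data of each equation may be arbitrary non-anticipating functionals of the noise, the profits and the earlier solutions.
\begin{itemize}
\item With two technologies, $k$ scalar equations with at most one barrier, whose generators are $C$-Lipschitz in $y$ and independent of $z$, leave a worst-case error of at least $\rho^{(1+C)k}$ (Theorem \ref{thA}).
\item With $m\geq3$ technologies, $k$ equations of dimension at most $m-2$, each local and stable in the sense of Definition \ref{casc}, leave a worst-case error of at least $\rho^k$ (Theorem \ref{thB}). This covers scalar equations with two barriers, and also switching problems with $m-1$ technologies (Corollary \ref{hier}).
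\end{itemize}
Here $\rho\in(0,1)$ depends only on $m$, $\beta$, $M$ and the costs. The bounds apply both to the value and to the strategy. Dimension $m-1$ allows an exact solution, and $O(\log(1/\varepsilon))$ Snell envelopes give error $\varepsilon$. So the dimension threshold is sharp, and so is the order of the number of equations when $C$ is fixed. The profits that we construct are not Markovian.

The proofs build two profit processes that the equations fail to tell apart, defeating one equation at a time. This scheme is modelled on round elimination in communication complexity \cite{MNSW}. The use of the Borsuk--Ulam theorem against continuous measurements comes from approximation theory \cite{DHM}.

Section \ref{model} presents the model and the class of methods. Section \ref{snell} recalls the upper bounds. Section \ref{test} constructs the test profits, and Section \ref{lower} proves the two theorems. The topological tools are in the appendix.

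\section{Presentation of the model}\label{model}

Let $W$ be a real Brownian motion and $(\F_t)$ its augmented natural filtration. We write $\E_t=\E[\,\cdot\,|\F_t]$. The set of technologies is $I=\{0,\dots,m-1\}$, with $m\geq2$. Passing from $i$ to $l\neq i$ costs a constant $c_{il}>0$. The smallest and largest costs are $\underline c$ and $\overline c$. We fix $\beta>0$ and
\begin{equation}\label{M}
M>\beta\overline c .
\end{equation}
A \emph{profit} is a progressively measurable process $f=(f^i)_{i\in I}$ with values in $(0,M]^m$. The backward equations of \cite{Am} use $f^i_t=f(i,X^i_t)$, where $X^i$ is a diffusion run with the fixed technology $i$. The reduction made there needs only that these processes are bounded and progressively measurable.

A strategy $\alpha$ from $(t,i)$ consists of stopping times $t\leq\tau_1\leq\tau_2\leq\dots\leq\infty$ with $\E\sum_n e^{-\beta\tau_n}<\infty$, and of $\F_{\tau_n}$-measurable technologies $\iota_n\neq\iota_{n-1}$, where $\iota_0=i$. Let $\xi_u$ be the technology in use at time $u$. The gain and the value, both discounted to time $0$, are
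$$
\Gamma_t(\alpha,f)=\int_t^\infty e^{-\beta u}f^{\xi_u}_u\,du-\sum_{n\geq1}e^{-\beta\tau_n}c_{\iota_{n-1}\iota_n},
\qquad Y^i_t[f]=\esssup_\alpha\E_t\Gamma_t(\alpha,f).
$$
Concatenation of strategies gives the dynamic programming principle: for $t<s$,
\begin{equation}\label{dpp}
Y^i_t=\esssup_\alpha\E_t\Big[\int_t^se^{-\beta u}f_u^{\xi_u}du-\sum_{\tau_n<s}e^{-\beta\tau_n}c_{\iota_{n-1}\iota_n}+Y_s^{\xi_{s-}}\Big].
\end{equation}
For each $\alpha$, the conditional expectation in (\ref{dpp}) is at least $\E_t\Gamma_t(\alpha,f)$.

\begin{defn}\label{casc}
A \emph{cascade} of length $k\geq1$ and width $d$ assigns to every profit $f$ continuous adapted $\R^d$-valued processes $S^1[f],\dots,S^k[f]$, whose suprema on bounded intervals are square integrable. Put
$$H^j[f]=(f,S^1[f],\dots,S^j[f]),\qquad 0\leq j\leq k.$$
For all profits $f,f'$, all $1\leq j\leq k$ and all $t\leq s<\infty$, we require the following.
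\begin{itemize}
\item[(C1)] \emph{Locality.} If $B\in\F_t$ and $H^{j-1}[f]=H^{j-1}[f']$ on $[0,\infty)\times B$, then $S^j[f]=S^j[f']$ on $[t,\infty)\times B$.
\item[(C2)] \emph{Stability.} If $H^{j-1}[f]=H^{j-1}[f']$ on $[0,s)$, then
$$|S^j_t[f]-S^j_t[f']|\leq\varpi\big(\E_t|S^j_s[f]-S^j_s[f']|^2\big).$$
Here $\varpi$ is a continuous nondecreasing function with $\varpi(0)=0$, which may depend on $j$ and $s$.
\end{itemize}
Processes of smaller dimension are included by adding zero coordinates.
\end{defn}

\begin{rem}
Suppose that $S^j[f]$ solves a BSDE in infinite horizon, either in $\R^d$ or in $\R$ with one or two barriers. Let the generator be Lipschitz in $(y,z)$, uniformly in $f$. Let the generator and the barriers be measurable non-anticipating functionals of $(W,H^{j-1}[f])$. Then (C2) is the usual estimate with respect to the terminal value, obtained from It\^o's formula for the squared difference. Condition (C1) follows from uniqueness on $[t,\infty)$, by pasting two solutions along $B$. The functionals need no continuity with respect to $H^{j-1}[f]$. They may use the martingale parts and reflection terms of earlier equations, since these are determined by the paths.
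\end{rem}

\begin{defn}\label{onebar}
A cascade of width $1$ is a \emph{one-barrier cascade with constant $C$} if each $S=S^j[f]$ solves, on every bounded interval and in the sense of \cite{EK},
\begin{equation}\label{rbsde}
-dS_t=F(t,S_t)\,dt+dK_t-Z_t\,dW_t,\qquad S\geq L,\qquad (S_t-L_t)\,dK_t=0 .
\end{equation}
The generator $F$ is progressively measurable and $C$-Lipschitz in its second variable. The barrier $L$ is continuous and adapted, or else $L=-\infty$ and $K=0$. We assume $\E[\int_0^sF(u,0)^2du+\sup_{u\leq s}(L_u^+)^2]<\infty$ for all $s$. The data $(F,L)$ depend on $j$ and $f$, and must agree on $[0,s)$ for any two profits whose processes $H^{j-1}$ agree on $[0,s)$.
\end{defn}

Snell envelopes and conditional expectations correspond to $C=0$. An upper barrier is obtained by changing the sign of $S$.

\begin{defn}
A \emph{rule} for a cascade assigns to each profit $f$ a strategy $\alpha[f]$ from $(0,0)$, in such a way that $\alpha[f]$ and $\alpha[f']$ make the same switches before $s$ whenever $H^k[f]=H^k[f']$ on $[0,s)$. The \emph{strategy error} of the cascade is
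$$\inf_{\text{rules}}\ \sup_f\ \big(Y^0_0[f]-\E\,\Gamma_0(\alpha[f],f)\big).$$
Its \emph{value error} is the supremum of $|Y_0[f]-Y_0[f']|_\infty$ over all pairs such that $H^k[f]=H^k[f']$ on some interval $[0,s)$, $s>0$.
\end{defn}

Any formula for $Y_0$ in terms of the cascade at time $0$ is thus wrong, in the worst case, by at least half the value error. We shall also use the following notation.
\begin{itemize}
\item $(\be_i)$ is the standard basis of $\R^m$, and $\1=\sum_i\be_i$.
\item $\osc x=\max_ix^i-\min_ix^i$, and $x\equiv y$ means $x-y\in\R\1$.
\item An \emph{$\F_t$-sign} is an $\F_t$-measurable variable with values in $\{-1,1\}$. We put $\sgn0=1$.
\end{itemize}

\section{Snell envelopes and upper bounds}\label{snell}

We recall some facts from \cite[Remark 1, Theorem 1 and Section 4]{DHP}; see \cite[Section 3]{EA} for the infinite horizon. The process $Y$ is continuous. It is optimal to leave $i$ as soon as $Y^i_t=Y^l_t-e^{-\beta t}c_{il}$ for some $l\ne i$, and to go to such an $l$. Put $Y^{i,0}_t=\E_t\int_t^\infty e^{-\beta u}f^i_u\,du$ and
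$$
Y_t^{i,n}=\esssup_{\theta\geq t}\E_t\Big[\int_t^\theta e^{-\beta u}f^i_u\,du+\max_{l\neq i}\big(Y_\theta^{l,n-1}-e^{-\beta\theta}c_{il}\big)\Big].
$$
Then $Y^{i,n}$ is continuous and is the value when at most $n$ switches are allowed. This value is attained by the corresponding hitting times.

The next proposition restates known results in our terms.

\begin{pro}\label{upper}
(i) There is a cascade of length $2$ and width $m-1$ with both errors equal to zero.

(ii) The processes $Y^{i,p}$, $i\in I$, $0\leq p\leq n$, form a one-barrier cascade with constant $0$ and length $m(n+1)$. Both its errors are at most
$$\frac{M^2}{\beta^2\underline c}\Big(1-\frac{\beta\underline c}{M}\Big)^n .$$
\end{pro}

\begin{proof}
(i) Take $S^1=(Y^0-Y^i)_{i\geq1}$ and $S^2=Y^0$. Locality is clear. If $f=f'$ on $[0,s)$, then (\ref{dpp}) gives
$$\E_t\min_l(Y^l_s[f]-Y^l_s[f'])\leq Y^i_t[f]-Y^i_t[f']\leq\E_t\max_l(Y^l_s[f]-Y^l_s[f']).$$
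This proves (C2) for $S^1$. If $S^1[f]=S^1[f']$ on $[0,s)$ as well, the two bounds coincide, which proves (C2) for $S^2$. The optimal strategy above is a rule.

(ii) The cascade properties follow from the link between Snell envelopes and (\ref{rbsde}). Take an optimal strategy from $(0,i)$, and put $a_n=\E e^{-\beta\tau_n}$ and $\Sigma_n=\sum_{p\geq n}a_p$. Dropping the switches numbered $n$ and above saves at least $\underline c\,\Sigma_n$ in costs and loses at most $Ma_n/\beta$ in profit. By optimality, $\underline c\,\Sigma_n\leq Ma_n/\beta$. Hence $\Sigma_1\leq M/(\beta\underline c)$ and $\Sigma_{n+1}\leq(1-\beta\underline c/M)\Sigma_n$. Finally, $0\leq Y^i_0-Y_0^{i,n}\leq M\Sigma_{n+1}/\beta$.
\end{proof}

For $m=2$, the process $S^1$ in (i) solves the equation of \cite[Section 5]{Am}, with generator $e^{-\beta t}(f^0_t-f^1_t)$ and barriers $-c_{01}e^{-\beta t}$ and $c_{10}e^{-\beta t}$.

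\section{Test profits}\label{test}

We construct profits $f^\sigma$ indexed by an $\F_T$-sign $\sigma$. They all coincide before time $T$. Their common part is designed so that the value vector undergoes prescribed operations as time runs backwards.

\subsection{Programs}

Consider the polytope
$$\mathcal D=\{q\in\R^m:\ q^0=0,\ c_{il}+q^i-q^l\geq0\text{ for all }i\neq l\}.$$
It has dimension $m-1$ and contains $0$ in its relative interior, and $\osc q\leq\overline c$ on it. Call $(a,b)$ an \emph{arc} if the inequality with indices $(a,b)$ defines a facet.

The directed graph of arcs is strongly connected. Indeed, suppose that no arc leaves a nonempty proper subset $I'$ of $I$. Then the vectors $-\lambda\sum_{i\in I'}\be_i$, $\lambda>0$, shifted so that $q^0=0$, satisfy every facet inequality. This contradicts the boundedness of $\mathcal D$.

For each arc, choose $q_{ab}$ in the relative interior of its facet. Distinct pairs define distinct half-spaces, so all other inequalities are strict at $q_{ab}$. Hence there is $\gamma_0\in(0,\underline c]$ such that
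\begin{equation}\label{gap}
c_{il}+\theta(q_{ab}^i-q_{ab}^l)\geq\gamma_0\qquad\text{for }\theta\in[0,1]\text{ and }(i,l)\neq(a,b).
\end{equation}
When $m=2$, both pairs are arcs and we take $\gamma_0=\underline c$.

Set
\begin{equation}\label{h}
\mu=\frac{M-\beta\overline c}{3},\qquad h=\frac{3\overline c}{\mu}.
\end{equation}
Let $T$ be a multiple of $h$, and put $\gamma_*=\gamma_0e^{-\beta T}$. The \emph{grid times} $0,h,\dots,T$ cut $[0,T)$ into \emph{periods}. On each period, let $\psi$ rise linearly from $0$ to $1$ on the first third, equal $1$ on the second, and return linearly to $0$ on the last.

A \emph{move} specifies two $\R^m$-valued functions $q$ and $g$ on one period. Write
$$\gamma_{il}(u)=e^{-\beta u}(c_{il}+q^i_u-q^l_u).$$
There are three kinds of move. In the last two, $(a,b)$ is an arc.
\begin{itemize}
\item A \emph{wait with charge} $z\in[0,\gamma_*]^m$: $q=0$, and $g$ is the constant for which $\int e^{-\beta u}g\,du=z$ over the period. The charge is $0$ unless stated otherwise.
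\item An \emph{offer $(a,b)$ at price} $w\in[0,\gamma_*)$: $g=0$ and $q=\theta\psi q_{ab}$. We choose $\theta\in[0,1]$ so that the minimum of $\gamma_{ab}$ over the period is $w$. This is possible because that minimum is at least $\gamma_*$ for $\theta=0$ and is $0$ for $\theta=1$.
\item A \emph{forcing} $(a,b)$: $q=\psi q_{ab}$, with $g=\mu\be_a$ on the middle third and $g=0$ elsewhere.
\end{itemize}
A \emph{program} assigns a move to each period $[t,t+h)$, selected from a finite list in an $\F_t$-measurable way. We require the charges to be deterministic, with $\sum|z|_\infty\leq\gamma_*/2$.

Given a program and an $\F_T$-sign $\sigma$, put $q=0$ and $g=\frac12\sigma\beta\gamma_0\be_0$ on $[T,\infty)$. Define
$$f^\sigma_u=\beta q_u-\dot q_u-g_u+\nu_u\1 ,$$
where $\nu_u$ makes the largest coordinate equal to $M$. We have $\osc f^\sigma_u\leq\beta\overline c+2\mu<M$, so $f^\sigma$ is a profit. On $[0,T)$ it does not depend on $\sigma$. We write $S^j[\sigma]$ and $H^j[\sigma]$ for $S^j[f^\sigma]$ and $H^j[f^\sigma]$.

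At grid times, put
$$R_t[\sigma]=Y_t[f^\sigma]-\1\,\E_t\int_t^\infty e^{-\beta u}\nu_u\,du .$$
This vector is local: $R_t[\sigma]=R_t[\sigma']$ on any event of $\F_t$ on which $\sigma=\sigma'$.

Now integrate $e^{-\beta u}(\beta q_u-\dot q_u)=-\frac{d}{du}(e^{-\beta u}q_u)$ between consecutive switches of a strategy. Since $q$ vanishes at grid times, (\ref{dpp}) becomes, for grid times $t<s$,
\begin{equation}\label{gauge}
R^i_t=\esssup_\alpha\E_t\Big[R_s^{\xi_{s-}}-\int_t^se^{-\beta u}g_u^{\xi_u}du-\sum_{\tau_n<s}\gamma_{\iota_{n-1}\iota_n}(\tau_n)\Big].
\end{equation}
Before $T$, all the $g^i$ and $\gamma_{il}$ are nonnegative. After $T$, switching is useless: a strategy whose first switch is at $\tau$ pays at least $\underline ce^{-\beta\tau}$ and gains at most $\frac12\gamma_0e^{-\beta\tau}$. Therefore
\begin{equation}\label{term}
R_T[\sigma]=-\sigma r_0\be_0,\qquad r_0:=\gamma_*/2 .
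\end{equation}

\begin{lem}\label{moves}
We have $\osc R_t\leq\gamma_*$ at all grid times. Let $X=R_{t+h}$. According to the move on $[t,t+h)$, the following holds.
\begin{itemize}
\item[(i)] For a wait, $R_t=\E_tX-z$.
\item[(ii)] For an offer, $R^i_t=\E_tX^i$ if $i\neq a$, and
$$\max(\E_tX^a,\E_tX^b-w)\leq R^a_t\leq\E_t\max(X^a,X^b-w).$$
\item[(iii)] For a forcing, $R^i_t=\E_tX^i$ if $i\neq a$, and $R^a_t=\E_tX^b$.
\end{itemize}
\end{lem}

\begin{proof}
We prove the formulas by backward induction, together with the bound $\osc R_t\leq r_0+\sum|z|_\infty$, where the sum runs over the periods in $[t,T)$. The formulas preserve this bound. We may therefore assume $\osc X+|z|_\infty\leq\gamma_*$, with $z=0$ in (ii) and (iii).

By (\ref{gap}), every switch other than $(a,b)$ costs at least $\gamma_*$ in (\ref{gauge}). In a wait, every switch does. On a path with such a switch, the bracket in (\ref{gauge}) is at most $\max_lX^l-\gamma_*\leq\min_lX^l-|z|_\infty$. This proves (i), the formulas for $i\neq a$, and the upper bound in (ii). For the lower bound in (ii), either stay in $a$, or switch to $b$ when $\gamma_{ab}=w$.

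In (iii), staying in $a$ throughout costs at least $\mu(h/3)e^{-\beta T}\geq\gamma_*$. So the bracket is at most $X^b$ on every path from $a$. Switching to $b$ at time $t+h/3$ achieves $X^b$.
\end{proof}

\subsection{Hidden pairs}

Fix a program and a cascade. A pair $(\sigma^+,\sigma^-)$ of $\F_T$-signs is \emph{$j$-hidden at} a grid time $s>0$ if $H^j[\sigma^+]=H^j[\sigma^-]$ on $[0,s)$. Every pair is $0$-hidden at $T$. For an $\F_s$-sign $\chi$, let $\sigma^\chi$ be the sign equal to $\sigma^\pm$ on $\{\chi=\pm1\}$.

\begin{lem}\label{paste}
Let the pair be $j$-hidden at $s$. Then $H^j[\sigma^\chi]$, restricted to $[0,s)$, does not depend on $\chi$. If $j<k$, define $A$ and $\Delta$ by $S^{j+1}_s[\sigma^\pm]=A\pm\Delta$. Then
$$S^{j+1}_s[\sigma^\chi]=A+\chi\Delta .$$
\end{lem}

\begin{proof}
We show by induction on $p\leq j$ that $H^p[\sigma^\chi]=H^p[\sigma^\pm]$ on $[0,\infty)\times\{\chi=\pm1\}$. This is clear for $p=0$. If it holds for $p-1$, then (C1) gives $S^p[\sigma^\chi]=S^p[\sigma^\pm]$ on $[s,\infty)\times\{\chi=\pm1\}$. By continuity, $S^p_s[\sigma^+]=S^p_s[\sigma^-]$. So the three processes agree at $s$, and by (C2) they agree on $[0,s]$. This completes the induction. One more application of (C1) gives the formula for $S^{j+1}_s$.
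\end{proof}

Next we interpolate between two $\F_s$-signs $\chi^0$ and $\chi^1$. Let $t+h\leq s$ and $n\geq1$. Let $(J,\eta)$ be a function of $W_{t+h}-W_t$ that is uniformly distributed on $\{1,\dots,n\}\times[0,1]$. For an $\F_t$-measurable $P$ with values in $[0,1]^n$, put
\begin{equation}\label{chiP}
\chi_P=\chi^1\ \text{ on }\{\eta\leq P_J\},\qquad\chi_P=\chi^0\ \text{ elsewhere.}
\end{equation}

\begin{lem}\label{interp}
Let the pair be $j$-hidden at $s$, with $j<k$. There is an $\F_t$-measurable random continuous map $\Psi:[0,1]^n\to\R^d$ such that $S^{j+1}_t[\sigma^{\chi_P}]=\Psi(P)$ a.s.\ for every such $P$.
\end{lem}

\begin{proof}
Define $Q(x)=\E_t[4|\Delta|^2\,1_{\{\eta\leq x\}}]$ through a regular conditional law. It is a.s.\ continuous in $x$, because $\eta$ is uniform given $\F_t$. The signs $\chi_P$ and $\chi_{P'}$ can differ only when $\eta$ lies between $P_J$ and $P'_J$. Lemma \ref{paste} and (C2) give
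$$\big|S^{j+1}_t[\sigma^{\chi_P}]-S^{j+1}_t[\sigma^{\chi_{P'}}]\big|\leq\varpi\Big(\sum_{p=1}^n|Q(P_p)-Q(P'_p)|\Big).$$
So the map $P\mapsto S^{j+1}_t[\sigma^{\chi_P}]$, restricted to constant rational points, is a.s.\ uniformly continuous. Let $\Psi$ be its continuous extension. For a general $P$, the same inequality with all rational $P'$ gives the claim.
\end{proof}

\subsection{From a hidden pair to an error}

Choose a spanning tree of arcs directed away from $0$, and a leaf $\ell\neq0$ of this tree. The \emph{probe} is the following sequence of $m$ moves: an offer at price $0$ for each arc of the tree, in order of increasing distance from $0$, and then a wait.

\begin{lem}\label{probe}
Let the probe occupy $[u,s)$. For every $\sigma$,
\begin{equation}\label{probe1}
R^0_u\geq\max_i\E_uR^i_s,\qquad R^\ell_u=\E_uR^\ell_s .
\end{equation}
Suppose that $R_s[\sigma^\pm]\equiv\pm\delta$, where $\delta$ is bounded and $\F_s$-measurable, and $\osc\delta\geq r$ for a constant $r>0$. Then there are $\F_s$-signs $\chi^0$ and $\chi^1$ such that $R_u[\sigma^{\chi^0}]\equiv0$ and
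\begin{equation}\label{probe2}
(R^0_u-R^\ell_u)[\sigma^{\chi^1}]\geq\max_i\E_u[\chi^1(\delta^i-\delta^\ell)]\geq\frac r{m-1}.
\end{equation}
\end{lem}

\begin{proof}
On each period of the probe, Lemma \ref{moves} gives $R^i_t\geq\E_tR^i_{t+h}$, with equality for $i=\ell$. At the offer $(a,b)$ it also gives $R^a_t\geq\E_tR^b_{t+h}$. Following the path of the tree from $0$ to $i$ proves (\ref{probe1}).

By locality, $R_s[\sigma^\chi]\equiv\chi\delta$. Lemma \ref{half} provides $\chi^0$ with $\E_{s-h}[\chi^0\delta]=0$. Then $R_{s-h}[\sigma^{\chi^0}]\equiv0$, and the offers preserve this relation.

Since $\sum_{i\neq\ell}|\delta^i-\delta^\ell|\geq r$, there is an $\F_u$-measurable index $i_*$ with $\E_u|\delta^{i_*}-\delta^\ell|\geq r/(m-1)$. Take $\chi^1=\sgn(\delta^{i_*}-\delta^\ell)$ and apply (\ref{probe1}).
\end{proof}

\begin{pro}\label{end}
Let the program begin with the probe, and let $s=mh$. Suppose that some pair is $k$-hidden at $s$ and satisfies the hypothesis of Lemma \ref{probe} with constant $r$. Then both errors of the cascade are at least $r/(2(m-1))$.
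\end{pro}

\begin{proof}
By Lemma \ref{paste}, all the processes $H^k[\sigma^\chi]$ agree on $[0,s)$. Take $\chi^0$ and $\chi^1$ from Lemma \ref{probe}, with $u=0$. The difference $Y^0_0-Y^\ell_0$ is $0$ for $\chi^0$ and at least $r/(m-1)$ for $\chi^1$. This bounds the value error.

Any rule makes the same switches before $s$ for $\sigma^{\chi^1}$ and for $\sigma^{-\chi^1}$. Let $\iota=\xi_{s-}$ be the technology that it reaches. The computation leading to (\ref{gauge}) shows that its loss for $\sigma^{\pm\chi^1}$ is at least $R^0_0-\E R^\iota_s$. By (\ref{probe1}), this is at least
$$\max_i\E[\pm\chi^1\delta^i]-\E[\pm\chi^1\delta^\iota].$$
The two losses therefore add up to at least $\osc\E[\chi^1\delta]$, which is at least $r/(m-1)$ by (\ref{probe2}).
\end{proof}

\section{Lower bounds for reflected backward SDEs}\label{lower}

\subsection{One barrier and two technologies}

\begin{thm}\label{thA}
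Let $m=2$, assume (\ref{M}), and let $h$ be given by (\ref{h}). For every one-barrier cascade of length $k$ and constant $C$, both errors are at least
$$\frac{\underline c\,e^{-2\beta h}}4\left(\frac{e^{-6(\beta+C)h}}{60}\right)^k .$$
\end{thm}

Two lemmas on equation (\ref{rbsde}) come first. Fix data $(F,L)$. For $X\in L^2(\F_v)$ with $X\geq L_v$, let $\cE_{u,v}(X)$ be the value at time $u$ of the solution on $[0,v]$ with terminal value $X$. We use existence, uniqueness, comparison and the optimal stopping representation from \cite{EK}. In particular, $\cE_{u,v}$ is monotone and local on events of $\F_u$, and $\cE_{t,u}\circ\cE_{u,v}=\cE_{t,v}$. Two solutions that are ordered at a stopping time are ordered before it.

The first lemma says that a coin tossed quickly enough is averaged almost linearly.

\begin{lem}\label{coin}
Let $v\geq h$ and $0<\lambda_0<\lambda\leq1$. Let $A,\Delta\in L^2(\F_v)$ satisfy $A-|\Delta|\geq L_v$. There are $\F_v$-signs $\chi'$ and $\chi''$, with $\E_{v-h}\chi'\geq\lambda_0$ and $\E_{v-h}\chi''\geq\lambda_0$, such that
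\begin{align*}
\cE_{v-h,v}(A+\chi'\Delta)&\leq\cE_{v-h,v}(A+\lambda|\Delta|),\\
\cE_{v-h,v}(A+\chi''\Delta)&\geq\cE_{v-h,v}(A-\lambda|\Delta|).
\end{align*}
\end{lem}

\begin{proof}
If $|X-A|\leq|\Delta|$, the optimal stopping representation gives
$$|\cE_{u,v}(X)-\E_uX|\leq\E_u\Big[\sup_{u\leq t\leq v}(L_t-A+|\Delta|)^++\int_u^v|F(t,\cE_{t,v}(X))|\,dt\Big].$$
By comparison, $\cE_{t,v}(X)$ lies between $\cE_{t,v}(A-|\Delta|)$ and $\cE_{t,v}(A+|\Delta|)$. So the right side tends to $0$ in $L^1$ as $u\uparrow v$, uniformly in $X$.

Let $v_n=v-h/n$, and let $\chi_n$ be a sign with mean $\lambda_0$ that is a function of $W_v-W_{v_n}$. In the Brownian filtration, $\E_{v_n}X\to X$ in $L^2$ for every $X\in L^2(\F_v)$. Replacing $\Delta$ by $\E_{v_n}\Delta$ shows that $\E_{v_n}[\chi_n\Delta]\to\lambda_0\Delta$. Thus, in $L^1$,
$$\cE_{v_n,v}(A+\chi_n\Delta)\to A+\lambda_0\Delta,\qquad\cE_{v_n,v}(A+\lambda|\Delta|)\to A+\lambda|\Delta| .$$
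Let $N$ be the first $n$ for which $\cE_{v_n,v}(A+\chi_n\Delta)\leq\cE_{v_n,v}(A+\lambda|\Delta|)$. Passing to an a.s.\ convergent subsequence shows that $N<\infty$ a.s.\ on $\{\Delta\neq0\}$.

Put $\chi'=\chi_N$, with $\chi_\infty=1$ and $v_\infty=v$. Since $\{N=n\}\in\F_{v_n}$, we have $\E_{v-h}\chi'\geq\lambda_0$. The solutions with terminal values $A+\chi'\Delta$ and $A+\lambda|\Delta|$ are ordered at the stopping time $v_N$. This follows from locality on $\{N<\infty\}$, and from $\Delta=0$ on $\{N=\infty\}$. Hence they are ordered at $v-h$.

The construction of $\chi''$ is the same, using $\lambda_0\Delta>-\lambda|\Delta|$ on $\{\Delta\neq0\}$.
\end{proof}

The second lemma is a weak form of convexity. It is here that the absence of a second barrier matters.

\begin{lem}\label{convex}
Let $s=u+3h$ and $\kappa=e^{-6Ch}/15$. Let $A,\Delta\in L^2(\F_s)$ satisfy $A-|\Delta|\geq L_s$, and put $G(\lambda)=\cE_{u,s}(A+\lambda|\Delta|)$ for $|\lambda|\leq1$. Then
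$$G(\kappa)\leq\tfrac78\,G(-\kappa)+\tfrac18\,G(1).$$
\end{lem}

\begin{proof}
Let $\tau$ be the first time in $[u,s)$ at which $\cE_{\cdot,s}(A+\kappa|\Delta|)$ meets $L$, with $\tau=s$ if there is none. This solution is not reflected on $[u,\tau]$. Consider
$$U_t=\cE_{t,s}(A+\lambda|\Delta|)-\cE_{t,s}(A+\kappa|\Delta|).$$
The difference of the generators has the form $\phi_tU_t$ with $|\phi_t|\leq C$. Hence $U_t\exp(\int_u^t\phi)$ is a supermartingale on $[u,\tau]$. Moreover $U_\tau\geq0$ on $\{\tau<s\}$. It follows that
$$G(\lambda)-G(\kappa)\geq(\lambda-\kappa)\,\E_u\big[e^{\int_u^s\phi}\,|\Delta|\,1_{\{\tau=s\}}\big].$$
With $\zeta=\E_u[|\Delta|1_{\{\tau=s\}}]$, the choices $\lambda=-\kappa$ and $\lambda=1$ give
$$7\big(G(\kappa)-G(-\kappa)\big)\leq14\kappa e^{3Ch}\zeta\leq(1-\kappa)e^{-3Ch}\zeta\leq G(1)-G(\kappa).$$
This is the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
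\emph{The program.} Write $D=R^1-R^0$. A \emph{clamp} at price $w$ is the offer $(0,1)$ followed by the offer $(1,0)$, both at price $w$. If it occupies $[t,t+2h)$, Lemma \ref{moves} gives
\begin{gather*}
\E_t\min(D_{t+h},w)\leq D_t\leq\min(\E_tD_{t+h},w),\\
\max(\E_{t+h}D_{t+2h},-w)\leq D_{t+h}\leq\E_{t+h}\max(D_{t+2h},-w).
\end{gather*}
Consequently
\begin{equation}\label{clamp}
|D_t|\leq w,\quad\text{and } D_t=\pm w\text{ on any event of $\F_t$ where }\pm D_{t+2h}\geq w .
\end{equation}

Let $T=(6k+2)h$, $t_j=T-6jh$ and $r_j=(\kappa/4)^jr_0$. The program begins with the probe on $[0,t_k)$. For $0\leq j<k$, the interval $[t_{j+1},t_j)$ carries, in this order, a clamp at price $r_{j+1}$, a wait, a clamp at price $2r_{j+1}$, and a wait.

We claim that for each $j\leq k$ there is a pair, $j$-hidden at $t_j$, with $D_{t_j}[\sigma^\pm]=\pm r_j$. For $j=k$, Proposition \ref{end} with $\delta=r_k\be_1$ then bounds both errors below by $r_k/2$, which is the bound of the theorem.

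For $j=0$, take $\sigma^\pm=\pm1$ and use (\ref{term}). Assume the claim for some $j<k$, and put
$$s=t_j,\qquad u=s-3h,\qquad t=u-h,\qquad r'=r_{j+1}=\kappa r_j/4 .$$
By Lemma \ref{paste}, the data of equation number $j+1$ on $[0,s)$ are the same for all $\sigma^\chi$. With these data,
$$S^{j+1}_t[\sigma^\chi]=\cE_{t,s}(A+\chi\Delta),\qquad A-|\Delta|\geq L_s .$$
Define $G$ as in Lemma \ref{convex}, and put $V=\cE_{t,u}(G(\kappa))$. We shall find $\chi$ such that
\begin{equation}\label{goal}
S^{j+1}_t[\sigma^\chi]=V,\qquad D_{t_{j+1}}[\sigma^\chi]=r'.
\end{equation}

\emph{A sign below $V$.} Apply Lemma \ref{coin} at $v=s$, with $\lambda_0=\kappa/2$ and $\lambda=\kappa$, to obtain $\chi'$ and $\chi''$. The sign $\chi^0=\chi'$ satisfies $\cE_{t,s}(A+\chi^0\Delta)\leq V$.

\emph{A sign above $V$.} Put $X=\cE_{u,s}(A+\chi''\Delta)$, so that $G(-\kappa)\leq X\leq G(1)$. Apply Lemma \ref{coin} again at $v=u$, with $\lambda_0=\frac12$ and $\lambda=\frac34$, and with $\frac12(X+G(1))$ and $\frac12(X-G(1))$ in place of $A$ and $\Delta$. Let $B\in\F_u$ be the event on which the second sign so obtained equals $1$. Then $\E_t1_B\geq\frac34$ and
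$$\cE_{t,u}\big(X1_B+G(1)1_{B^c}\big)\geq\cE_{t,u}\big(\tfrac78X+\tfrac18G(1)\big)\geq V,$$
where the last step is Lemma \ref{convex}. Let $\chi^1=\chi''$ on $B$ and $\chi^1=\sgn\Delta$ on $B^c$. By locality, the left side is $\cE_{t,s}(A+\chi^1\Delta)$.

\emph{Interpolation.} Use (\ref{chiP}) and Lemma \ref{interp} with $n=1$. We have $\Psi(0)\leq V\leq\Psi(1)$. The intermediate value theorem and measurable selection give an $\F_t$-measurable $P$ with $\Psi(P)=V$. Let $\chi=\chi_P$.

The events $B$ and $\{\eta\leq P\}$ belong to $\F_u$. On $B$, the sign $\chi$ equals $\chi''$ or $\chi'$ according to whether $\eta\leq P$. Hence, on $B$,
$$D_{s-h}[\sigma^\chi]=r_j\,\E_{s-h}\chi\geq\kappa r_j/2=2r' .$$
By (\ref{clamp}), $D_u=2r'$ on $B$ and $D_u\geq-2r'$ everywhere. So $D_t=\E_tD_u\geq r'$, and the first clamp gives $D_{t_{j+1}}=r'$. This proves (\ref{goal}).

Now exchange $\sigma^+$ and $\sigma^-$. This changes $\Delta$ into $-\Delta$ and leaves $V$ unchanged. Since (\ref{clamp}) is symmetric, the same argument gives a second sign with $S^{j+1}_t=V$ and $D_{t_{j+1}}=-r'$. By Lemma \ref{paste} and (C2), the two resulting processes $H^{j+1}$ agree on $[0,t]$. The claim therefore holds for $j+1$.
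\end{proof}

\begin{rem}
The solution of the two-barrier equation of \cite{Am} determines an optimal rule. By Theorem \ref{thA}, this Dynkin game value is therefore not given by any non-anticipating formula, valid for all profits, that involves finitely many nested Snell envelopes as in Definition \ref{onebar}.

Hypothesis (\ref{M}) cannot be weakened in that theorem. If $M\leq\beta\overline c$, the more expensive of the two switches never pays for itself. One switch then suffices, and the cascade of Proposition \ref{upper}(ii) with $n=1$ is exact.
\end{rem}

\subsection{Three or more technologies}

\begin{thm}\label{thB}
Let $m\geq3$, let the costs be any positive constants, and assume (\ref{M}). There is $\rho\in(0,1)$, depending only on $m$, $\beta$, $M$ and the costs, such that every cascade of length $k$ and width at most $m-2$ has both errors at least $\rho^k$.
\end{thm}

The constant $\rho$ does not depend on the functions $\varpi$ in (C2).

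Before the proof, we show that forcings can carry the output of the probe in $m-1$ independent directions. For an arc $(a,b)$, let $\pi_{ab}:I\to I$ send $a$ to $b$ and fix the other points. By Lemma \ref{moves}, a sequence of forcings on $[t,u)$ gives
\begin{equation}\label{route}
R^i_t=\E_tR_u^{\pi(i)},
\end{equation}
where $\pi$ is the composition of the corresponding maps, the earliest being applied first. Call $\pi$ a \emph{routing} if it takes its values in $\{0,\ell\}$. Its \emph{pattern} is the vector $\sum_{\pi(i)=0}\be_i$.

\begin{lem}\label{span}
There are routings $\pi_1,\dots,\pi_{m-1}$ whose patterns $\bv_1,\dots,\bv_{m-1}$, together with $\1$, form a basis of $\R^m$.
\end{lem}

\begin{proof}
Let $E$ be the span of $\1$ and of all patterns. Each $i\notin\{0,\ell\}$ has an arc to a point closer to $\{0,\ell\}$ in the graph. Forcing these arcs in order of decreasing distance gives a routing that fixes $0$ and $\ell$. So $E$ contains a nonconstant vector.

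Placing the forcing $(a,b)$ before a routing changes its pattern $x$ into $x+(x^b-x^a)\be_a$. By linearity, $(x^b-x^a)\be_a\in E$ for every $x\in E$ and every arc $(a,b)$. A nonconstant $x$ has $x^a\neq x^b$ on some arc, so $E$ contains some $\be_a$. Moreover, $\be_b\in E$ implies $\be_a\in E$ for every arc $(a,b)$. Strong connectivity gives $E=\R^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
\emph{The program.} Put $n=m-1\geq2$. After adding waits, we may assume that the $n$ routings of Lemma \ref{span} all take $N_0$ periods. Let
$$\kappa_0=\min\Big\{\osc\sum_{p=1}^nx_p\bv_p:\ |x|_\infty=1\Big\}\in(0,1].$$
Set
$$T=\big(m+k(1+N_0+m)\big)h,\qquad t_j=T-j(1+N_0+m)h,\qquad r_j=\Big(\frac{\kappa_0}{2n^2}\Big)^jr_0 .$$
The program begins with the probe on $[0,t_k)$. For $0\leq j<k$, the interval $[t,s)=[t_{j+1},t_j)$ carries, in this order:
\begin{itemize}
\item a wait with charge $z_j=\frac{r_j}{2n^2}\sum_p\bv_p$, whose Brownian increment determines $(J,\eta)$ as in (\ref{chiP});
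\item the routing $\pi_J$, which ends at $u=s-mh$;
\item the probe on $[u,s)$.
\end{itemize}
We have $\sum_j|z_j|_\infty\leq\sum_jr_j/4\leq r_0$, so this is a program.

We claim that for each $j\leq k$ there is a pair, $j$-hidden at $t_j$, with $R_{t_j}[\sigma^\pm]\equiv\pm\delta$ for a bounded $\F_{t_j}$-measurable $\delta$ satisfying $\osc\delta\geq r_j$. For $j=0$ this follows from (\ref{term}). Assume it for some $j<k$.

\emph{A cube of values.} Take $\chi^0$ and $\chi^1$ from Lemma \ref{probe}, and define $\chi_P$ by (\ref{chiP}). Put
$$\phi=\E_{t+h}\big[(R^0_u-R^\ell_u)[\sigma^{\chi^1}]\big],\qquad\text{so that}\quad r_j/n\leq\phi\leq\gamma_* .$$
The variable $J$ and the event $\{\eta\leq P_J\}$ are $\F_{t+h}$-measurable. Locality and (\ref{route}) therefore give
$$R_{t+h}[\sigma^{\chi_P}]\equiv1_{\{\eta\leq P_J\}}\,\phi\,\bv_J .$$
Define $\Phi_p(y)=\E_t[\phi\,1_{\{J=p,\ \eta\leq y\}}]$ through a regular conditional law. Then
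$$R_t[\sigma^{\chi_P}]\equiv\sum_{p=1}^n\Phi_p(P_p)\bv_p-z_j .$$
Each $\Phi_p$ is continuous and vanishes at $0$, and $\Phi_p(y')-\Phi_p(y)\geq r_j(y'-y)/n^2$ for $0\le y\leq y'\le1$. It thus has a continuous, $\F_t$-measurable inverse on $[0,r_j/n^2]$. For $x\in[-1,1]^n$, let
$$P(x)_p=\Phi_p^{-1}\Big(\frac{r_j}{2n^2}(1+x_p)\Big).$$
For every $\F_t$-measurable $x$ with values in the cube, we obtain
\begin{equation}\label{cube}
R_t[\sigma^{\chi_{P(x)}}]\equiv\frac{r_j}{2n^2}\sum_{p=1}^nx_p\bv_p .
\end{equation}

\emph{Two antipodal points.} Let $\Psi$ be given by Lemma \ref{interp}. The map $x\mapsto\Psi(P(x))$ is continuous from the $(n-1)$-sphere $\{|x|_\infty=1\}$ to $\R^d$, and $d\leq n-1$. The Borsuk--Ulam theorem and measurable selection give an $\F_t$-measurable $x$ on this sphere with $\Psi(P(x))=\Psi(P(-x))$.

Consider the pair $(\sigma^{\chi_{P(x)}},\sigma^{\chi_{P(-x)}})$. Its processes $H^j$ agree on $[0,s)$ by Lemma \ref{paste}, and its processes $S^{j+1}$ agree at time $t$. By (C2), it is $(j+1)$-hidden at $t$. By (\ref{cube}), its vectors $R_t$ are opposite modulo $\R\1$, with oscillation at least $\kappa_0r_j/(2n^2)=r_{j+1}$. This proves the claim for $j+1$.

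Proposition \ref{end} now bounds both errors below by
$$\frac{r_k}{2n}=\frac{\gamma_0e^{-\beta mh}}{4n}\left(\frac{\kappa_0\,e^{-\beta(1+N_0+m)h}}{2n^2}\right)^k .$$
Since $k\geq1$, this is at least $\rho^k$ for a suitable $\rho\in(0,1)$.
\end{proof}

\begin{cor}\label{hier}
Let $m\geq3$ and assume (\ref{M}). Consider a method that solves in succession $k$ discounted switching problems with $m-1$ technologies and constant positive costs. Let their profits be bounded non-anticipating functionals of $W$, of $f$ and of the values already computed. Then both errors of this method are at least $\rho^{2k}$.
\end{cor}

\begin{proof}
By the proof of Proposition \ref{upper}(i), each auxiliary problem contributes two processes satisfying (C1) and (C2), of dimensions $m-2$ and $1$. Apply Theorem \ref{thB} with length $2k$.
\end{proof}

\begin{rem}
Proposition \ref{upper} and Theorem \ref{thB} show that, for $m\geq3$, the least width of an exact cascade is $m-1$. At any smaller positive width, the least length that achieves error $\varepsilon$ has exact order $\log(1/\varepsilon)$. The same order holds for $m=2$ and one-barrier cascades with a fixed constant $C$. We have not determined the best base of the exponential, nor what happens when the profits are restricted to functions of given diffusions.
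\end{rem}

\section{Appendix}

\emph{Borsuk--Ulam theorem} \cite{Mat}. A continuous map from the unit sphere of a norm on $\R^{n}$ to $\R^{n-1}$ takes equal values at two antipodal points. In particular, an odd continuous map has a zero.

\medskip
\noindent\emph{Measurable selection} \cite[Chapter 18]{AB}. Let $\Theta(\omega,x)\in\R^d$ be $\F_t$-measurable in $\omega$ and continuous in $x$, where $x$ ranges over a compact metric space. If $\Theta(\omega,\cdot)$ has a zero for almost every $\omega$, then there is an $\F_t$-measurable $x(\omega)$ with $\Theta(\omega,x(\omega))=0$ a.s.

\medskip
The last lemma is a conditional form of the bisection argument of Stone and Tukey \cite{ST}.

\begin{lem}\label{half}
Let $t<s$, and let $\delta$ be a bounded $\F_s$-measurable vector in $\R^m$. There is an $\F_s$-sign $\chi$ with $\E_t[\chi\delta]=0$.
\end{lem}

\begin{proof}
For $x$ on the unit sphere of $\R^{m+1}$, let $\chi(x)=\sgn\sum_{p=0}^mx_p(W_s-W_t)^p$. Define $\Theta(x)=\E_t[\chi(x)\delta]$ through a regular conditional law of $(W_s-W_t,\delta)$. A nonzero polynomial has finitely many roots, and the conditional law of $W_s-W_t$ has no atom. Hence $\Theta$ is a.s.\ odd and continuous. Take $\chi=\chi(x)$ for an $\F_t$-measurable zero $x$ of $\Theta$.
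\end{proof}

\end{document}
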